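# Nearest Neighbor Classification of Gaussian Feature Vectors in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$-nearest neighbor ($k$-NN) rule is a standard classifier for curves and images, but in infinite dimensions it need not converge to the Bayes rule. For Gaussian feature vectors, the known counterexamples live on Hilbert spaces. We treat arbitrary norms, using only the small ball function $\varphi(r)=-\log P(\|X\|\le r)$. If $\varphi$ grows like a power of $1/r$, there is a noise-free problem on which the error of $k$-NN converges to a number arbitrarily close to 1, for every choice of $k=o(n)$. This decides the consistency question for Brownian motion with the supremum norm. Among all measures with polynomially bounded $\varphi$, consistency forces $\varphi(r)=O(\log^2(1/r)\log\log(1/r))$, and the exponent 2 is optimal. The polynomial bound cannot simply be dropped: we construct Gaussian measures with arbitrarily fast growing $\varphi$ for which the rule is consistent. The proofs rest on dimension-free estimates of how much the neighbors of a random point are shrunk toward the mean.

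## 1. Introduction

In many learning problems the feature vector is a function, such as a spectrum, a time series or an image. The $k$-NN rule is attractive for such data because it needs nothing but a distance. It labels a new point by a majority vote of the $k=k_n$ closest of $n$ training points. On $\mathbb R^N$ its error converges to the Bayes error for every distribution, provided $k_n\to\infty$ and $k_n/n\to0$ [1]. In function spaces there is no such guarantee [2].

To see the difficulty, let $\gamma$ be the law of the feature vector $X$, and let $\eta(x)$ be the conditional probability of label 1. The vote at $x$ estimates the average

$$\frac1{\gamma(B(x,r))}\int_{B(x,r)}\eta\,d\gamma \tag{1.1}$$

over a small closed ball. In infinite dimensions this average can stay far from $\eta(x)$.

Throughout, $\gamma$ is a centered Gaussian measure on a separable Banach space $(F,\|\cdot\|)$, and $\mathrm{err}_n$ is the error probability of $k$-NN. We call the rule *consistent for $\gamma$* if $\mathrm{err}_n$ tends to the Bayes error for every $\eta$ and all $k_n\to\infty$ with $k_n/n\to0$.

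**The choice of norm.** Selecting the distance is a central modeling step in functional data analysis [3]. We ask for which Gaussian measures and norms the rule can be consistent. The basic instance is Brownian motion in $C[0,1]$ with the supremum norm. Baíllo, Cuesta-Albertos and Cuevas [4] raised the problem of establishing consistency in functional models of practical interest, and proved it in $C[0,1]$ for particular functions $\eta$.

**Prior Work.** Preiss [5] constructed a Gaussian measure on Hilbert space for which (1.1) fails to recover an indicator function. Cérou and Guyader [2] deduced from his work that $k$-NN can be inconsistent. Preiss and Tišer [6] and Tišer [7] proved convergence of (1.1) for rapidly decaying covariance eigenvalues. Preiss, Riss and Tišer [8] found an example in which it fails uniformly in $x$.

Closest to this paper are two recent preprints. In [9], failure of (1.1) on Hilbert space is derived from unboundedness of the number of eigenvalues in the intervals $(s,2s]$. In [10], renormings of Hilbert space are studied with the help of log-concavity. We know of no earlier result covering the supremum norm on Wiener space, or general Banach norms. Sufficient conditions for consistency in metric spaces are studied in [11, 12].

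Our proofs borrow several ideas. Randomly centered Gaussian balls were analyzed by Dereich and Lifshits [13]. The tendency of points near the mean to be chosen as neighbors is known as hubness [14]. We quantify it using the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [15]. The polynomial argument in Lemma 3 is modeled on the logarithmic estimate for the $K$-convexity constant [16].

**Small balls and consistency.** Our results depend on $\gamma$ and the norm only through

$$\varphi(r)=-\log\gamma(B(0,r)).$$

**Theorem 1:** *Suppose $\varphi(r)\asymp r^{-\kappa}(\log\frac1r)^{\kappa'}$ as $r\to0$, with $\kappa>0$ and $\kappa'\in\mathbb R$. For every $\varepsilon>0$ there is a closed set $M$ with $\gamma(M)>1-\varepsilon$ such that*

$$\lim_{r\to0}\gamma(M\mid B(x,r))=0\quad\text{for }\gamma\text{-almost every }x.$$

*With the noise-free labels $1_M(X)$, we have $\mathrm{err}_n\to\gamma(M)$ for every sequence $k_n=o(n)$.*

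**Theorem 2:** *Suppose $\varphi(r)=O(r^{-\kappa})$ for some $\kappa>0$, and*

$$\limsup_{r\to0}\frac{\varphi(r)}{\log^2\frac1r\,\log\log\frac1r}=\infty .$$

*For every $\varepsilon>0$ there is a Borel set $M$ such that, with labels $1_M(X)$, we have $\limsup_n\mathrm{err}_n\ge1-\varepsilon$ for every nondecreasing sequence $k_n=o(n)$.*

Consistency is possible on both sides of this range.

**Theorem 3:** *There are Gaussian measures on separable Banach spaces for which $k$-NN is consistent and*

*(i) $\varphi(r)\asymp\log^2\frac1r$, or*

*(ii) $\varphi(r)\ge\varphi_0(r)$ for all small $r$, where $\varphi_0:(0,1)\to\mathbb R$ is any prescribed nonincreasing function.*

Two points remain open. We do not know whether the factor $\log\log\frac1r$ in Theorem 2 can be removed. We also do not determine the superpolynomial growth rate at which consistency first becomes possible again.

**Application.** Theorem 2 applies after any fixed bounded linear smoothing of features with polynomially bounded $\varphi$. It therefore limits what such preprocessing can achieve.

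Section 2 proves the main estimates on $\mathbb R^N$. Section 3 extends them to Banach spaces and connects them with $k$-NN. Sections 4, 5 and 6 prove the three theorems. Section 7 contains examples and can be read directly after this introduction.

## 2. Neighbor shrinkage on $\mathbb R^N$

We begin with notation that applies in every dimension. Replacing $F$ by the support of $\gamma$, we assume that all balls have positive measure. Write $r=e^{-t}$ and

$$\psi(t)=\varphi(e^{-t}),\qquad U_t(x)=-\log\gamma(B(x,e^{-t})),\qquad \Psi(t)=\mathbb EU_t(X),\qquad \Theta(t)=3+\psi(t+2).$$

**Definition 1:** A *neighbor pair at scale $t$* consists of $X\sim\gamma$ and a point $Y$ drawn from $\gamma(\cdot\mid B(X,e^{-t}))$. The law of $Y$ is denoted $\nu_t$.

We use the following known results. Here $|\cdot|$ is the Euclidean norm.

* **(G1)** Marginals of log-concave functions are log-concave, and Gaussian measures are log-concave. Translating a symmetric convex set does not increase its centered Gaussian measure (Anderson's inequality). See [17].
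* **(G2)** If a probability measure has a log-concave density relative to the standard Gaussian measure, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. For 1-Lipschitz $f$ it also satisfies $P(f\ge\mathbb Ef+u)\le e^{-u^2/2}$. For the standard Gaussian measure and a probability density $\rho$, we have $\int\rho\log\rho\,d\gamma\le\frac12\int|\nabla\log\rho|^2\rho\,d\gamma$. See [18].
* **(G3)** For standard Gaussian $\gamma$, a symmetric convex set $L$ and a symmetric matrix $J$, the function $s\mapsto\gamma(e^{sJ}L)$ is log-concave [15]. This is stated there for diagonal $J$, which is equivalent by rotation invariance.
* **(G4)** $\|\log\gamma(B(X,2r))\|_{L^4}\le3\varphi(r)+C$ for a universal $C$. This follows from [13, Lemma 4.1] when $\varphi(r)\ge\log2$, and otherwise by monotonicity in $r$.

By (G1), $U_t(x)$ is a finite convex function of $r$. In particular spheres are null sets, so distance ties do not occur. Let $D_t(x)$ be the right derivative of $U_t(x)$ in $t$. Convexity in $r$ shows that $e^tD_t(x)$ is nondecreasing in $t$, and that $0\le D_t\le2U_{t+\log2}$. Hence

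$$\psi(t)\le U_t(x),\qquad \|U_t\|_{L^4}+\|D_t\|_{L^4}\le C\Theta(t). \tag{2.1}$$

The right derivative of $\Psi$ is $d(t)=\mathbb ED_t(X)$, and $e^td(t)$ is nondecreasing.

For the rest of this section, $\gamma$ is the standard Gaussian measure on $\mathbb R^N$, with density $g$. The unit ball of the norm is $K$, and all constants are universal. For a neighbor pair put

$$A_t=\mathbb E\,YX^{\top},\qquad T_t=I-\mathbb E\,YY^{\top}. \tag{2.2}$$

Thus $T_t$ is the variance that a neighbor loses relative to a typical point.

Differentiating $e^{-U_t(x)}=r^N\int_Kg(x+rz)\,dz$ gives

$$\begin{aligned}m_t(x)&:=\nabla U_t(x)=\mathbb E[Y\mid X=x],\\ H_t(x)&:=\nabla^2U_t(x)=I-\operatorname{Cov}(Y\mid X=x),\\ D_t(x)&=N-\mathbb E[\langle Y,Y-x\rangle\mid X=x].\end{aligned}\tag{2.3}$$

The function $U_t$ is even and convex. So $m_t$ is odd, $H_t$ is even, and $0\le H_t\le I$. Gaussian integration by parts gives $A_t=\mathbb EH_t(X)$, so $A_t$ is symmetric and $0\le A_t\le I$. Finally, the inclusion $B(x,r-\|h\|)\subset B(x+h,r)$ for small $h$ yields

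$$|\langle m_t(x),h\rangle|\le e^tD_t(x)\,\|h\|\qquad(h\in\mathbb R^N). \tag{2.4}$$

**Lemma 1:** *For all $t\in\mathbb R$ and $b,L>0$,*

$$\tfrac23A_t(I-A_t)\le T_t\le A_t(I-A_t),\qquad \operatorname{Var}U_t(X)\le\operatorname{tr}A_t, \tag{2.5}$$

$$\frac{\Psi(t)-\Psi(t-b)}{2e^{b}}\le\operatorname{tr}A_t\le\frac{\Psi(t+b)-\Psi(t)}{1-e^{-b}}, \tag{2.6}$$

$$\operatorname{tr}T_t\ge\tfrac23e^{-L-1}\big(\operatorname{tr}A_t-2\Psi(t)/L\big). \tag{2.7}$$

*Proof:* We omit the subscript $t$. By (2.3), $T=A-\mathbb E\,mm^\top$. For a vector $v$, the function $\langle v,m\rangle$ is odd and has gradient $Hv$. Its Hermite component of degree one has squared norm $|Av|^2$, and all its other components have degree at least three. Therefore

$$0\le\mathbb E\langle v,m\rangle^2-|Av|^2\le\tfrac13\big(\mathbb E|Hv|^2-|Av|^2\big)\le\tfrac13\langle v,(A-A^2)v\rangle .$$

This gives the bounds on $T$. Also $\operatorname{Var}U\le\mathbb E|m|^2=\operatorname{tr}A-\operatorname{tr}T$, which completes (2.5).

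Averaging the last line of (2.3) gives $d(t)=\operatorname{tr}A+\operatorname{tr}T$. Thus $d(t)/2\le\operatorname{tr}A\le d(t)$, and (2.6) follows because $e^td(t)$ is nondecreasing.

The number $U(x)$ is the relative entropy of $\gamma(\cdot\mid B(x,r))$ with respect to $\gamma$. Gaussian laws maximize entropy for a given covariance, so $2U(x)\ge\operatorname{tr}(-\log(I-H(x))-H(x))$. By Jensen's inequality,

$$2\Psi\ge\operatorname{tr}(-\log(I-A)-A).$$

Hence at most $2\Psi/L$ eigenvalues of $A$ exceed $1-e^{-L-1}$. Applying (2.5) to the remaining eigenvalues gives (2.7). ∎

By (G3), $\psi$ is convex. The next lemma shows that its curvature forces shrinkage. From now on $\ell=\frac18\log2$.

**Lemma 2:** *The measure $\nu_t$ has a log-concave density relative to $\gamma$, and*

$$\operatorname{tr}T_t\ge\tfrac23\big[\psi(t+2\ell)+\psi(t-2\ell)-2\psi(t)\big]. \tag{2.8}$$

*Proof:* Let $\Lambda(x)=|x|^2/2-U_t(x)$, so that $0\le\nabla^2\Lambda\le I$. The density is

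$$\rho(y)=\int_{B(y,r)}e^{U_t}\,d\gamma=(2\pi)^{-N/2}\int_{rK}e^{-\Lambda(y+z)}\,dz .$$

Thus $W=-\log\rho$ is even, and it is convex by (G1). Its Hessian is an average of $\nabla^2\Lambda$ minus a covariance matrix, so $\nabla^2W\le I$. Since $\nabla W(0)=0$, we obtain

$$W(y)-W(0)\le\langle y,\nabla W(y)\rangle,\qquad|\nabla W(y)|^2\le\langle y,\nabla W(y)\rangle .$$

Integration by parts gives $\mathbb E\langle Y,\nabla W(Y)\rangle=N-\mathbb E|Y|^2=\operatorname{tr}T_t$. The last part of (G2) then gives $-\mathbb EW(Y)\le\frac12\operatorname{tr}T_t$. Consequently

$$\log\rho(0)=-W(0)\le\tfrac32\operatorname{tr}T_t. \tag{2.9}$$

For a lower bound, let $X'$ be an independent copy of $X$. By Cauchy–Schwarz,

$$\rho(0)\ge\frac{\gamma(rK)^2}{\int_{rK}e^{-U_t}d\gamma}=\frac{\gamma(rK)^2}{P(X\in rK,\ X-X'\in rK)}. \tag{2.10}$$

The vector $(2^{1/4}X,\,2^{-1/4}(X-X'))$ has covariance

$$\begin{pmatrix}\sqrt2I&I\\ I&\sqrt2I\end{pmatrix}=e^{aJ},\qquad J=\begin{pmatrix}0&I\\ I&0\end{pmatrix},\quad\sinh a=1 .$$

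So the denominator in (2.10) equals $\gamma^{\otimes2}(e^{-aJ/2}L)$, where $L=2^{1/4}rK\times2^{-1/4}rK$.

The function $s\mapsto\gamma^{\otimes2}(e^{sJ}L)$ is log-concave by (G3). It is even, as changing the sign of the second block shows. Hence it is at most $\gamma(2^{1/4}rK)\,\gamma(2^{-1/4}rK)$. Together with (2.9) and (2.10), this proves (2.8). ∎

A large trace does not by itself make $\nu_t$ distinguishable from $\gamma$, because the shrinkage could be spread thinly over very many directions. To locate it we compare different scales. Define

$$G(t,t')=\operatorname{tr}A_t(I-A_{t'}).$$

**Lemma 3:** *For $t\le t'$,*

$$G(t,t')\le1+Ce^{-(t'-t)}\,\Theta(t)\log^2\Theta(t'). \tag{2.11}$$

*Proof:* For $u\in[-1,1]$ let $X_u=uX+\sqrt{1-u^2}X'$ and

$$f(u)=\mathbb E\operatorname{tr}\big[H_t(X)\,(I-H_{t'}(X_u))\big].$$

This function is nonnegative and even, and $f(0)=G(t,t')$.

Balls are convex, so $\|x-m_{t'}(x)\|\le e^{-t'}$. We combine this with (2.4) and the Gaussian covariance identity $\operatorname{Cov}(a(X),b(X))=\int_0^1\mathbb E\langle\nabla a(X),\nabla b(X_u)\rangle du$. The result is

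$$\int_0^1f(u)\,du=\mathbb E\langle m_t(X),X-m_{t'}(X)\rangle\le Ce^{-(t'-t)}\Theta(t).$$

Expanding $H_t$ and $H_{t'}$ in Hermite polynomials gives $f(u)=f(0)+\sum_{j\ge1}c_ju^j$, with

$$\sum_{j\ge1}|c_j|\le\big(\mathbb E\|H_t\|_{HS}^2\ \mathbb E\|H_{t'}\|_{HS}^2\big)^{1/2}\le(\operatorname{tr}A_t\operatorname{tr}A_{t'})^{1/2}\le C\Theta(t').$$

Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Thus the Taylor polynomial $P$ of degree $q$ is within $C2^{-q}\Theta(t')$ of $f$ on $[-\frac12,\frac12]$.

On this interval, expansion in Legendre polynomials gives $\|P\|_\infty^2\le(q+1)^2\|P\|_2^2$. Hence $\|P\|_\infty\le(q+1)^2\|P\|_1$, and

$$f(0)\le C(q+1)^2\big(e^{-(t'-t)}\Theta(t)+2^{-q}\Theta(t')\big).$$

Take $q=\lceil C'\log\Theta(t')\rceil$ with a large universal $C'$. ∎

## 3. Neighbor shrinkage: Banach spaces

Now let $F$ be infinite-dimensional, as it must be in Theorems 1 and 2. There are functionals $\xi_i\in F^*$, independent and standard normal under $\gamma$, and vectors $e_i\in F$ with $\xi_i(e_j)=\delta_{ij}$, such that

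$$S_NX=\sum_{i\le N}\xi_i(X)e_i=\mathbb E[X\mid\xi_1,\dots,\xi_N]$$

converges to $X$ almost surely and in $L^2$ [17]. Define infinite matrices $A_t$ and $T_t$ by (2.2), using the coordinate sequences $\xi(X)$ and $\xi(Y)$.

For a symmetric Hilbert–Schmidt matrix $B$, write $f_B=\langle\xi,B\xi\rangle-\operatorname{tr}B$. This is understood as the $L^2(\gamma)$ limit over finite truncations of $B$. Under $\gamma$ it has mean zero and variance $2\|B\|_{HS}^2$.

**Lemma 4:** *The function $\psi$ is convex. The matrices $A_t$ and $T_t$ are positive and of trace class, with $A_t\le I$. Inequalities (2.5)–(2.8) and (2.11) remain valid, and $\operatorname{tr}A_t\le d(t)\le C\Theta(t)$. Moreover,*

$$\int\big(f_B+\operatorname{tr}BT_t\big)^2d\nu_t\le4\|B\|_{HS}^2 . \tag{3.1}$$

*If $0\le B\le I$ has finitely many nonzero entries, then for $u>0$*

$$\nu_t\Big(|B^{1/2}\xi|\ge\sqrt{\operatorname{tr}B-\operatorname{tr}BT_t}+u\Big)\le e^{-u^2/2}. \tag{3.2}$$

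*Proof:* Replace $\|x\|$ by $\|S_Nx\|$, and mark the resulting objects with a superscript $N$. Section 2 applies to the first $N$ coordinates. The remaining coordinates of $X$ and $Y$ are independent standard normals. By Anderson's inequality $\psi^N\le\psi$, so $\Theta^N\le\Theta$.

Since spheres are null, $\psi^N\to\psi$ and $U_t^N\to U_t$ almost everywhere. By (2.1), the latter convergence also holds in $L^2$. The density of the neighbor pair relative to $\gamma\otimes\gamma$ is

$$e^{U^N_t(x)}\,1\{\|S_N(x-y)\|\le e^{-t}\},$$

and it converges almost everywhere. By Scheffé's lemma the laws of the pairs converge in total variation. The coordinates have uniformly bounded fourth moments by (G2) and Lemma 2. Hence $A_t^N\to A_t$ and $T_t^N\to T_t$ entrywise.

By (2.4), for $N>j$,

$$\sum_{i>j}(T_t^N)_{ii}\le\sum_{i>j}(A_t^N)_{ii}\le e^t\,\mathbb E\big[D_t^N(X)\|S_NX-S_jX\|\big]\le Ce^t\Theta(t)\big(\mathbb E\|X-S_jX\|^2\big)^{1/2}.$$

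This tends to zero as $j\to\infty$, uniformly in $N$. Both sequences of positive matrices therefore converge in trace norm, and the listed inequalities pass to the limit. Letting $b\to0$ in (2.6) gives $\operatorname{tr}A_t\le d(t)$.

For finite $B$ and the measures $\nu_t^N$, (3.1) and (3.2) follow from (G2), since $\mathbb E|B\xi(Y)|^2\le\|B\|_{HS}^2$. They too pass to the limit. Finally $\nu_t\ll\gamma$, so Fatou's lemma along an almost surely convergent sequence of truncations extends (3.1) to all $B$. ∎

The $k$-NN rule uses balls of a given mass rather than a given radius.

**Definition 2:** For $0<p<1$, let $B_p(x)$ be the ball centered at $x$ with measure $p$. Let $Y^p$ be drawn from $\gamma(\cdot\mid B_p(X))$.

Let $P_n$ be the mass of the ball around the test point $X$ that passes through its $(k_n+1)$-st nearest neighbor. Then $P_n$ is independent of $X$ and has law $\mathrm{Beta}(k_n+1,n-k_n)$. Given $X$ and $P_n$, the $k_n$ voters, taken in random order, are independent with law $\gamma(\cdot\mid B_{P_n}(X))$. These are standard facts about order statistics [19]. With $q_n=(k_n+1)/(n+1)$,

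$$\mathbb EP_n=q_n,\qquad\mathbb EP_n^{-1}=n/k_n\le2/q_n. \tag{3.3}$$

**Lemma 5:** *Suppose $t_j\to\infty$ and $d(t_j)\to\infty$. Suppose also that there are Borel sets $E_j$ with*

$$\gamma(E_j)\to0,\qquad\sup_{t_j\le u\le t_j+\ell}\nu_u(E_j^c)\to0 .$$

*Then the conclusion of Theorem 2 holds.*

*Proof:* We first find $p_j\to0$ with $P(Y^{p_j}\notin E_j)\to0$. Fix a large $j$, omit it from the notation, and let $\delta>0$ bound the supremum above.

The function $\tilde d(u)=e^{u-t}d(u)$ is nondecreasing. Set $u_0=t$ and $u_{i+1}=u_i+4\tilde d(u_i)^{-1/4}$. Stop at the first $i$ with $\tilde d(u_{i+1})\le2\tilde d(u_i)$. Until then $\tilde d$ doubles at each step, so all these points lie below $t+Cd(t)^{-1/4}\le t+\ell$. Since $\tilde d(t+\ell)<\infty$, the procedure stops.

Put $u=u_i$, $a=\tilde d(u)$ and $h=a^{-1/4}$. Then $a/2\le d\le2a$ on $[u,u+4h]$. Let $I=[\Psi(u+h),\Psi(u+2h)]$, which has length at least $ah/2$. Let $\Gamma$ be the set of $x$ with

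$$I\subset[U_u(x),U_{u+3h}(x)],\qquad U_{u+4h}(x)-U_{u+3h}(x)\le\delta^{-1/2}ah .$$

By (2.5) and the inequalities of Chebyshev and Markov, $\gamma(\Gamma^c)\le16a^{-1/2}+2\sqrt\delta$.

For $x\in\Gamma$, monotonicity of $e^wD_w(x)$ gives $D_w(x)\le2\delta^{-1/2}a$ on $[u,u+3h]$. The substitution $v=U_w(x)$ then yields

$$\frac1{|I|}\int_I\gamma\big(E^c\mid B_{e^{-v}}(x)\big)\,dv\le\frac{4}{h\sqrt\delta}\int_u^{u+3h}\gamma\big(E^c\mid B(x,e^{-w})\big)\,dw .$$

The right side has $\gamma$-mean at most $12\sqrt\delta$. So some $p=e^{-v}\le e^{-\psi(t)}$ satisfies

$$P(Y^p\notin E)\le16a^{-1/2}+14\sqrt\delta .$$

Restore the index $j$ and call the right side $\epsilon_j$. Choosing the bounds $\delta$ to tend to zero, we have $\epsilon_j\to0$.

Pass to a subsequence with $\sum_j\gamma(E_j)<\varepsilon$, and set $M=\bigcap_jE_j^c$. If $k_n=o(n)$ is nondecreasing, then $q_n\to0$ and $q_{n+1}\ge q_n/2$. So for large $j$ there is $n=n_j$ with $\frac12p_j\sqrt{\epsilon_j}\le q_n\le p_j\sqrt{\epsilon_j}$.

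When $P_n\le p_j$,

$$\gamma(M\mid B_{P_n}(X))\le\frac{p_j}{P_n}\,\gamma(E_j^c\mid B_{p_j}(X)).$$

By (3.3), the expected fraction of voters lying in $M$ is at most $q_n/p_j+2p_j\epsilon_j/q_n\le5\sqrt{\epsilon_j}$. Hence $\mathrm{err}_{n_j}\ge\gamma(M)-10\sqrt{\epsilon_j}$. ∎

## 4. Zero density theorem

When $\varphi$ has polynomial order, neighbors can be distinguished from typical points at every small scale. In this section and the next, constants may depend on $\gamma$.

**Proof of Theorem 1:** We have $\psi(t)\asymp e^{\kappa t}t^{\kappa'}$, so $\Psi\asymp\Theta\asymp\psi$ by (2.1). Fix $b$ such that $\Psi(t-b)\le\Psi(t)/2$ for large $t$. Then (2.6) gives $\operatorname{tr}A_t\ge\Psi(t)/(4e^b)$. Taking $L=16e^b$ in (2.7) gives

$$\operatorname{tr}T_t\ge c\,\psi(t).$$

Let $s=3\log t$. Since $T_t\le A_t$, (2.11) shows that for large $t$

$$\operatorname{tr}A_{t+s}T_t\ge\operatorname{tr}T_t-G(t,t+s)\ge(c-C/t)\psi(t)-1 .$$

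A sufficiently large finite truncation $B$ of $A_{t+s}$ therefore satisfies

$$0\le B\le I,\qquad\operatorname{tr}BT_t\ge\tfrac c2\psi(t),\qquad\operatorname{tr}B\le C\Theta(t+s)\le Ct^{3\kappa}\psi(t).$$

Put $\omega=\operatorname{tr}BT_t/(8\sqrt{\operatorname{tr}B})$. Then $\omega^2\ge e^{\kappa t/2}$ for large $t$. Consider the open set

$$E_t=\big\{|B^{1/2}\xi|<\sqrt{\operatorname{tr}B}-2\omega\big\}.$$

Under $\gamma$, the variable $|B^{1/2}\xi|$ has variance at most 1, so its mean is at least $\sqrt{\operatorname{tr}B}-1$. On the other hand, $\sqrt{\operatorname{tr}B-\operatorname{tr}BT_t}\le\sqrt{\operatorname{tr}B}-4\omega$. Thus (G2) and (3.2) give

$$\gamma(E_t)\le e^{-\omega^2/2},\qquad\nu_t(E_t^c)\le e^{-\omega^2/2}. \tag{4.1}$$

These bounds are summable along $t_j=(\log j)/(4\kappa)$. The closed set $M=\bigcap_{j\ge j_0}E_{t_j}^c$ therefore has $\gamma(M)>1-\varepsilon$ when $j_0$ is large. Also

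$$\sum_j\mathbb E\,\gamma\big(M\mid B(X,e^{-t_j})\big)=\sum_j\nu_{t_j}(M)<\infty .$$

So $\gamma(M\mid B(x,e^{-t_j}))\to0$ for almost every $x$.

For $t_j\le t\le t_{j+1}$,

$$\gamma\big(M\mid B(x,e^{-t})\big)\le e^{U_{t_{j+1}}(x)-U_{t_j}(x)}\,\gamma\big(M\mid B(x,e^{-t_j})\big).$$

By (2.1), the exponent has $L^2$ norm at most $C\Theta(t_{j+1})/j=j^{-3/4+o(1)}$. This is square summable, so the exponent tends to zero almost everywhere. This proves the density statement.

If $k_n=o(n)$, then $P_n\to0$ in probability. By dominated convergence, the expected fraction of voters in $M$ tends to zero. The rule therefore outputs 0 with probability tending to 1, and $\mathrm{err}_n\to\gamma(M)$. ∎

## 5. Small ball threshold theorem

For slowly growing $\psi$, the matrix $A_{t+s}$ is too large to give an efficient test. We subtract $A_{t-s}$, which removes the directions already resolved at coarser scales.

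**Proof of Theorem 2:** Assume that $\psi(t)=O(e^{\kappa t})$ and that the conclusion fails. We show that $\psi(t)=O(t^2\log t)$, contrary to hypothesis.

*Step 1: a bound on the curvature of $\psi$.* We claim that there are $C_0$ and $t_0>0$ such that

$$\inf_{t\le u\le t+\ell}\operatorname{tr}BT_u\le C_0(1+\|B\|_{HS}) \tag{5.1}$$

for all $t\ge t_0$ and all symmetric Hilbert–Schmidt $B$ of operator norm at most 1.

Otherwise there are $t_j\ge j$ and $B_j$ for which the infimum exceeds $\beta_j=j(1+\|B_j\|_{HS})$. Let $E_j=\{f_{B_j}<-\beta_j/2\}$. Chebyshev's inequality and (3.1) give $\gamma(E_j)\le8/j^2$, and $\nu_u(E_j^c)\le16/j^2$ for $u\in[t_j,t_j+\ell]$. Also $d(t_j)\ge\operatorname{tr}T_{t_j}\ge j$. Lemma 5 would then give the conclusion that we assumed to fail.

Write $\alpha(t)=\operatorname{tr}A_t$. For $s\ge1$, take $B=A_{t+s}-A_{t-s}$. For $u\in[t,t+\ell]$, (2.11) bounds each of $G(u,t+s)$, $G(t-s,u)$ and $G(t-s,t+s)$ by

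$$\chi(t,s)=1+Ce^{-s}\Theta(t+1)\log^2\Theta(t+s).$$

Since $T_u\le A_u$ and $T_u\le I-A_u$,

$$\operatorname{tr}BT_u=\operatorname{tr}T_u-\operatorname{tr}(I-A_{t+s})T_u-\operatorname{tr}A_{t-s}T_u\ge\operatorname{tr}T_u-2\chi(t,s).$$

Since $A^2\le A$ at every scale,

$$\|B\|_{HS}^2\le\alpha(t+s)+\alpha(t-s)-2\operatorname{tr}A_{t-s}A_{t+s}\le\alpha(t+s)-\alpha(t-s)+2\chi(t,s).$$

Let $\psi'$ be the right derivative of $\psi$, and put $\delta(t)=\psi'(t+\ell)-\psi'(t)\ge0$. The second difference in (2.8), taken at $u$, equals $\int(2\ell-|v-u|)_+\,d\psi'(v)$. For $u\in[t,t+\ell]$ this is at least $\ell\,\delta(t)$. Thus (5.1) gives

$$\delta(t)\le C\big(\alpha(t+s)-\alpha(t-s)+2\chi(t,s)\big)^{1/2}+C\chi(t,s)\qquad(t\ge t_0,\ s\ge1). \tag{5.2}$$

*Step 2: $\psi$ is bounded by a power of $t$.* Let $t$ be large and $s=5\log t$. By hypothesis $\log\Theta(t+s)\le Ct$. So (5.2) gives

$$\delta(u)\le C\Theta(t+s)^{1/2}+Ct^{-3}\Theta(t+1)\qquad(t_0\le u\le t).$$

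Sum over steps of length $\ell$, and use $\psi(t)\le\psi(0)+t\psi'(t)$. This yields

$$\psi(t)\le Ct^2\,\psi(t+s+2)^{1/2}+Ct^{-1}\psi(t+3).$$

Hence either $\psi(t+3)\ge ct\,\psi(t)$ or $\psi(t+s+2)\ge c\,\psi(t)^2/t^4$.

Set $Q=6\kappa+11$, and suppose that $\psi(t)\ge t^Q$ at a sufficiently large $t$. In either case there is $t'\in[t+3,t+6\log t]$ with

$$\psi(t')\ge e^{(\kappa+1)(t'-t)}\psi(t).$$

For $t\ge Q$ this implies $\psi(t')\ge t'^{\,Q}$, so the step can be repeated indefinitely. That contradicts $\psi(t)=O(e^{\kappa t})$. Therefore $\psi(t)\le t^Q$ for all large $t$.

*Step 3: the exponent 2.* Now take $s=(Q+1)\log t$. For large $t$, Step 2 gives $\chi(u,s)\le2$ for all $u\le2t$. So by (5.2),

$$\delta(u)^2\le C\big(\alpha(u+s)-\alpha(u-s)+5\big)\qquad(t_0\le u\le2t).$$

For $v\in[t,2t]$ we have $\int_{t_0}^v\delta\ge\ell\psi'(t)-C$. The integral of $\alpha(u+s)-\alpha(u-s)$ telescopes, so Cauchy–Schwarz gives

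$$\psi'(t)^2\le Ct\Big(t+\int_{v-s}^{v+s}\alpha(u)\,du\Big).$$

Average over $v\in[t,2t]$, using $\int_0^{3t}\alpha\le\Psi(3t)\le C\psi(4t)$. We obtain

$$\psi'(t)^2\le C\big(t^2+\psi(4t)\log t\big).$$

Put $R(t)=\psi(t)/(t^2\log t)$. Since $\psi(t)\le\psi(0)+t\psi'(t)$, there is $C_1\ge1$ such that for all large $t$

$$R(t)^2\le C_1\big(1+R(4t)\big).$$

If $R(t)\ge4C_1$ at such a $t$, then $R(4t)\ge R(t)^2/(2C_1)$. By induction $R(4^jt)\ge2C_1\cdot2^{2^j}$, which contradicts Step 2. So $R$ is bounded. ∎

## 6. Consistent norms

We use a variant of Stone's criterion [1] that allows an exceptional event.

**Lemma 6:** *Suppose that for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $p$ and all Borel sets $S$,*

$$P(Y^p\in S)\le C_\varepsilon\gamma(S)+2\varepsilon. \tag{6.1}$$

*Then $k$-NN is consistent for $\gamma$.*

*Proof:* For continuous $\eta_0:F\to[0,1]$, (6.1) gives $\mathbb E|\eta-\eta_0|(Y^p)\le C_\varepsilon\|\eta-\eta_0\|_{L^1(\gamma)}+2\varepsilon$. Such functions approximate $\eta$ in $L^1(\gamma)$, and $Y^p-X\to0$ in probability. Hence $\mathbb E|\eta(Y^p)-\eta(X)|\to0$ as $p\to0$.

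The fraction $\eta_n(X)$ of votes for label 1 therefore satisfies

$$\mathbb E|\eta_n(X)-\eta(X)|\le k_n^{-1/2}+\mathbb E|\eta(Y^{P_n})-\eta(X)|\to0 .$$

The excess error is at most twice the left side. ∎

Let $X=(X_i)_{i\ge1}$ have independent standard normal coordinates. Divide the indices into consecutive blocks of sizes $N_1<N_2<\cdots$. We choose these so large that

$$N_j^{0.01}\ge m_j2^{m_j},\qquad m_j=2(j+N_1+\dots+N_{j-1}).$$

Let $\theta=0.99$, and set $L_i=2\theta^{-j}\sqrt{\log N_j}$ for $i$ in block $j$. Define

$$h(z)=\sup_i2^{-i}|z_i|,\qquad c(z)=\sup_i|z_i|/L_i .$$

For part (i) of Theorem 3 the norm is $h$, and for part (ii) it is $h+c$. In each case $F$ consists of the sequences for which the terms of the relevant suprema tend to zero. This is a separable Banach space, and $X\in F$ almost surely by Borel–Cantelli.

**Remark.** The term $c$ makes balls very small while hardly changing the law of a neighbor's late coordinates. Small changes in the bound on $c$ then change the measure greatly, so little of the radius is left for $h$. As a result $h$ resolves the coordinates in order, before $c$ can distort them.

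**Proof of Theorem 3:** We treat (ii) first. In this proof $G$ denotes a standard normal variable. Let

$$q(x,w)=P(|G-x|>w),\qquad\Xi(b)=\sum_i\mathbb Eq(X_i,bL_i),\qquad\lambda(b)=-\Xi'(b)=\pi^{-1/2}\sum_iL_ie^{-b^2L_i^2/4}.$$

These sums converge for $b>0$, and $\Xi$ is convex.

We have $\varphi(r)\ge\Xi(\sqrt2r)$. For $b\le\theta^{j+1}$ we also have $\Xi(b)\ge N_jP(|G|>\theta\sqrt{2\log N_j})$, which tends to infinity with $N_j$. So $\varphi\ge\varphi_0$ near zero if the $N_j$ are large enough. It remains to verify (6.1).

*Step 1: choice of scale.* For small $b$, let $m=m(b)$ be the largest integer with $m2^m\le\lambda(b)$. Then $\lambda(b)\le4m2^m$. Put $\Phi_j=\frac12j(j-1)\log2$ for $j\ge1$, and $\Phi_j=0$ otherwise.

The function $\Xi(b)+\Phi_{m(b)}$ increases to infinity as $b\downarrow0$, with jumps of size at most $m$. So for small $p$ we can choose $b$ with

$$|\Xi(b)+\Phi_m-\log(1/p)|\le m. \tag{6.2}$$

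Set $b_0=\theta b$ and $J=200$. All limits below are taken as $p\to0$.

Suppose $b\in[\theta^{j+2},\theta^{j+1}]$. Block $j$ alone gives $\lambda(b)\ge N_j^{0.01}$, so $m\ge m_j$. Thus $b2^{m/2}\to\infty$, and every index $i>m/2$ lies in a block $l\ge j$. In such a block $b_0L_i\ge2\theta^3\sqrt{\log N_l}$. Treating $i\le m/2$ and $i>m/2$ separately, we eventually have

$$2^{i-m+J}\le b_0L_i\qquad(i\le m). \tag{6.3}$$

Define $\Xi_x(v)=\sum_{i>m}q(x_i,vL_i)$. We claim that

$$\sum_{i>m}\mathbb Eq(X_i,b_0L_i)^2\to0,\qquad\mathbb E\sup_{v\ge b_0}|\Xi_X(v)-\mathbb E\,\Xi_X(v)|\to0. \tag{6.4}$$

A Gaussian integral gives $\|\partial_wq(G,w)\|_{L^2}\le e^{-w^2/6}$. Write $q$ as the integral of its derivative from infinity, and use independence within a block. Block $l$ then contributes at most

$$\sqrt{N_l}\int_{2\theta^3\sqrt{\log N_l}}^\infty e^{-w^2/6}dw\le CN_l^{1/2-2\theta^6/3}\le CN_l^{-1/8}$$

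to the second expression in (6.4). It contributes at most the square of this to the first. Summing over $l\ge j$ proves the claim.

Call $x$ *regular* if its supremum in (6.4) is at most 1. Let $\Gamma$ be the set of regular $x$ with

$$\sum_{i>m}q(x_i,b_0L_i)^2\le\tfrac14,\qquad\sum_{i\le m}x_i^2\le2m,\qquad|x_i|\le C_2+|i-m|\ \text{ for all }i .$$

For a suitable $C_2=C_2(\varepsilon)$, we eventually have $\gamma(\Gamma)\ge1-\varepsilon$.

For $x\in\Gamma$ and $v\ge b_0$,

$$\gamma\big\{y:|y_i-x_i|\le\min(2^{i-m-J},vL_i)\text{ for all }i>m\big\}\ge c_\varepsilon e^{-\Xi_x(v)}. \tag{6.5}$$

Indeed, the last condition defining $\Gamma$ bounds $\prod_{i>m}(1-q(x_i,2^{i-m-J}))$ below by a positive constant. For the other factors, use $1-q\ge e^{-q-q^2}$ when $q\le\frac12$.

*Step 2: locating the neighbor.* Fix $x\in\Gamma$, and let $Z=Y^p-X$. We have $P(|G-x_i|\le w)\ge\frac23e^{-x_i^2/2}\min(w,1)$. With (6.3) and (6.5), this gives for small $p$

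$$\gamma\{x+z:h(z)\le2^{5-m},\ c(z)\le b\}\ge e^{-\Phi_{m-5}-\Xi(b)-2m}\ge p .$$

The last inequality uses (6.2) and $\Phi_m-\Phi_{m-5}\ge3m$. Thus $B_p(x)$ has radius at most $b+2^{5-m}$.

Now let $j\le2m$ and $v\ge b_0$, and consider the box $x+\{h\le2^{-j},\,c\le v\}$. Each coordinate $i\le j$ contributes a factor at most $2^{i-j}$ to its measure. The coordinates $i>\max(j,m)$ together contribute at most $e^{-\Xi(v)+3m}$. By (6.2) and convexity of $\Xi$,

$$P\big(h(Z)\le2^{-j},\,c(Z)\le v\mid X=x\big)\le\exp\big(\Phi_m-\Phi_j+\lambda(b)(v-b)+4m\big). \tag{6.6}$$

We apply this three times.

* Letting $j\to-\infty$, the event $c(Z)\le b_0$ has probability at most $\exp(m^2+4m-0.01\,bm2^m)$.
* Taking $v=b+2^{5-m}$, the event $h(Z)\le2^{-m-J}$ has probability at most $\exp((132-J\log2)m)$.
* For $i\ge J$, the event $2^{i-m}\le h(Z)\le2^{i+1-m}$ forces $c(Z)\le b-(2^i-32)2^{-m}$. Its intersection with $\{c(Z)>b_0\}$ has probability at most $\exp((i+37-2^i)m)$.

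The sum of all these bounds tends to zero. Hence, uniformly in $x\in\Gamma$ and with probability tending to 1,

$$Z\in\Omega:=\{z:2^{-m-J}\le h(z)\le2^{-m+J},\ c(z)\ge b_0\}.$$

*Step 3: the late coordinates of the neighbor.* Put $w_i=\min(2^{i-m-J},b_0L_i)$, and let $\mathcal N=\{i>m:|Z_i|\ge w_i\}$. This set is finite.

Given $X$ and the other coordinates, $Y_i^p$ is a standard normal conditioned on an interval centered at $X_i$. Hence $P(i\in\mathcal N)\le\mathbb Eq(G,w_i)$.

On $\{Z\in\Omega\}$, both $h(Z)$ and $c(Z)$ are attained in $\{1,\dots,m\}\cup\mathcal N$. Condition on $X$, on $\mathcal N$, and on the coordinates of $Z$ in that set. On this event, the remaining $Y_i^p$ are then independent standard normals conditioned on $|Y_i^p-X_i|<w_i$.

Let $X'$ be an independent standard normal sequence. Replace each of these remaining coordinates by $X_i'$ whenever $|X_i'-X_i|<w_i$. This does not change the law of $(X,Y^p)$. On $\{Z\in\Omega\}$ it gives, for all $v\ge b_0$,

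$$\Xi_{Y^p}(v)\ge\Xi_{X'}(v)-\sum_{i>m}q(X_i',b_0L_i)\big(1\{i\in\mathcal N\}+1\{|X_i'-X_i|\ge w_i\}\big).$$

The last sum has expectation at most

$$2\Big(\sum_{i>m}\mathbb Eq(G,b_0L_i)^2\Big)^{1/2}\Big(\sum_{i>m}\mathbb Eq(G,w_i)^2\Big)^{1/2}=o(1)\cdot O(1).$$

Also $X'$ is regular with probability tending to 1. So for small $p$, with probability at least $1-2\varepsilon$, the pair $(X,Y^p)$ belongs to

$$\mathcal G=\{(x,y):x\in\Gamma,\ y-x\in\Omega,\ \Xi_y\ge\Xi_x-3\text{ on }[b_0,\infty)\}.$$

*Step 4: comparing the balls around $x$ and $y$.* Define $V(y,R)=\gamma(B(y,R)\cap(y+\Omega))$. We claim that

$$V(y,R)\le C_\varepsilon\,\gamma(B(x,R))\qquad((x,y)\in\mathcal G,\ R>0). \tag{6.7}$$

For $z\in\mathbb R^m$ put $v(z)=R-\max(h(z),2^{-m-J})$. Let $\mathcal D=\{z\in\mathbb R^m:h(z)\le2^{-m+J},\,v(z)\ge b_0\}$. Let $g$ be the Gaussian density of the first $m$ coordinates. Integrating out the later coordinates gives

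$$V(y,R)\le\int_{\mathcal D}g(y+z)\,e^{-\Xi_y(v(z))}dz .$$

Conversely, extend $z\in\mathcal D$ by any coordinates with $|z_i|\le\min(2^{i-m-J},v(z)L_i)$. By (6.3), the extension has norm at most $R$. So (6.5) gives

$$\gamma(B(x,R))\ge c_\varepsilon\int_{\mathcal D}g(x+z)\,e^{-\Xi_x(v(z))}dz .$$

For $i\le m$, both $|z_i|$ and $|y_i-x_i|$ are at most $2^{i-m+J}$, while $|x_i|\le C_2+m-i$. Therefore

$$\log\frac{g(y+z)}{g(x+z)}\le\sum_{i\le m}|y_i-x_i|\,|x_i+z_i|$$

is bounded by a constant depending only on $\varepsilon$. This proves (6.7).

The pair $(X,Y^p)$ has density $p^{-1}1\{\gamma(B(x,\|x-y\|))\le p\}$ relative to $\gamma\otimes\gamma$. By (6.7) and the symmetry of $\Omega$,

$$P\big(Y^p\in S,\,(X,Y^p)\in\mathcal G\big)\le\frac1p\int_S\gamma\{x\in y+\Omega:V(y,\|x-y\|)\le C_\varepsilon p\}\,d\gamma(y)\le C_\varepsilon\gamma(S).$$

The last step holds because $V(y,\cdot)$ is the distribution function of $\|x-y\|$ under $\gamma$ restricted to $y+\Omega$. This proves (6.1), and hence (ii).

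For (i), choose $m$ with $|\Phi_m-\log(1/p)|\le m$, and delete every constraint involving $c$ or $L_i$. Thus $\Xi$, $\Xi_x$, $\lambda$, $b$ and $b_0$ are all zero. In Step 2, the radius bound gives $h(Z)\le2^{5-m}$, and the second application of (6.6) gives the lower bound on $h(Z)$. Step 3 is unnecessary, and Step 4 is unchanged. Finally, the product formula gives $\varphi(2^{-m})=\Phi_m+O(m)$, so $\varphi(r)\asymp\log^2\frac1r$. ∎

## 7. Application: curves, images and smoothed features

**Curves.** Fractional Brownian motion on $[0,1]$ with Hurst index $H$ has $\varphi(r)\asymp r^{-1/H}$ in both the $L^1$ norm and the supremum norm [20]. The same order therefore holds for every norm lying between constant multiples of these two. Theorem 1 applies to all of them. Taking $H=\frac12$ shows that the density theorem and the consistency of $k$-NN both fail for Wiener measure on $C[0,1]$.

**Images.** Consider the Gaussian field on $[0,1]^D$ with covariance $e^{-\sigma^2|u-v|^2}$. In the supremum norm it satisfies [21]

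$$\varphi(r)\asymp\frac{\log^{D+1}(1/r)}{(\log\log(1/r))^{D}} .$$

Theorem 2 applies for every $D\ge2$. Thus even analytic random images admit noise-free labelings on which $k$-NN is almost always wrong along a sequence of sample sizes.

**Smoothed features.** Suppose $X$ has polynomially bounded $\varphi$, and let $\mathcal R$ be any bounded linear preprocessing map into a separable Banach space. Then $\varphi_{\mathcal RX}(r)\le\varphi_X(r/\|\mathcal R\|)$, so the polynomial bound is inherited. By Theorem 2, $k$-NN can be consistent for the processed features only if

$$\varphi_{\mathcal RX}(r)=O\big(\log^2\tfrac1r\,\log\log\tfrac1r\big).$$

Smoothing that leaves a positive small ball exponent, such as integrating Brownian motion finitely many times, is therefore never enough. This conclusion concerns preprocessing fixed in advance. Rules that select a finite-dimensional projection as the sample grows can be consistent [22].

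**Bibliography:**

[1] C. J. Stone, "Consistent nonparametric regression," *Annals of Statistics,* vol. 5, pp. 595-645, 1977.

[2] F. Cérou and A. Guyader, "Nearest neighbor classification in infinite dimension," *ESAIM: Probability and Statistics,* vol. 10, pp. 340-355, 2006.

[3] F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis*: Springer, 2006.

[4] A. Baíllo, J. A. Cuesta-Albertos, and A. Cuevas, "Supervised classification for a family of Gaussian functional models," arXiv:1004.5031, 2010.

[5] D. Preiss, "Gaussian measures and the density theorem," *Comment. Math. Univ. Carolinae,* vol. 22, pp. 181-193, 1981.

[6] D. Preiss and J. Tišer, "Differentiation of measures on Hilbert spaces," in *Measure Theory, Oberwolfach 1981,* Lecture Notes in Mathematics, vol. 945: Springer, 1982.

[7] J. Tišer, "Differentiation theorem for Gaussian measures on Hilbert space," *Transactions of the AMS,* vol. 308, pp. 655-666, 1988.

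[8] D. Preiss, E. Riss, and J. Tišer, "A set of positive Gaussian measure with uniformly zero density everywhere," *J. Eur. Math. Soc.,* vol. 23, pp. 2439-2466, 2021.

[9] "The Lebesgue differentiation theorem in infinite dimensions," arXiv:2612.15441, 2026.

[10] "The Lebesgue differentiation theorem under renorming in infinite dimensions," arXiv:2612.20851, 2026.

[11] S. Kumari and V. G. Pestov, "Universal consistency of the k-NN rule in metric spaces and Nagata dimension. II," arXiv:2305.17282, 2023.

[12] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss, "On k-nearest-neighbor regression in metric spaces," arXiv:2610.41896, 2026.

[13] S. Dereich and M. A. Lifshits, "Probabilities of randomly centered small balls and quantization in Banach spaces," *Annals of Probability,* vol. 33, pp. 1397-1421, 2005.

[14] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: popular nearest neighbors in high-dimensional data," *Journal of Machine Learning Research,* vol. 11, pp. 2487-2531, 2010.

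[15] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *Journal of Functional Analysis,* vol. 214, pp. 410-427, 2004.

[16] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*: Cambridge University Press, 1989.

[17] V. I. Bogachev, *Gaussian Measures*: American Mathematical Society, 1998.

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*: Springer, 2014.

[19] G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method*: Springer, 2015.

[20] W. V. Li and Q.-M. Shao, "Gaussian processes: inequalities, small ball probabilities and applications," *Handbook of Statistics,* vol. 19, pp. 533-597, 2001.

[21] T. Kühn, "Covering numbers of Gaussian reproducing kernel Hilbert spaces," *Journal of Complexity,* vol. 27, pp. 489-499, 2011.

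[22] G. Biau, F. Bunea, and M. H. Wegkamp, "Functional classification in Hilbert spaces," *IEEE Transactions on Information Theory,* vol. 51, pp. 2163-2172, 2005.
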